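# THE $L_p$-DISCREPANCY OF MATRIX ROUNDING WHEN A PARTITION IS ADDED TO TWO LAMINAR FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real matrix with $n$ entries can be rounded with error less than 1 on every region of two laminar families. We determine the cost of adding one partition, or any fixed number of partitions. Normalized by the number of regions, the worst-case $L_p$-discrepancy is $\Theta(1)$ for $p=1$, $\Theta(\sqrt{\log\log n})$ for each fixed $1<p<\infty$, and $\Theta(\log n/\log\log n)$ for $p=\infty$. We also give a formula that is uniform in $p$. The main tool, proved nonconstructively by the Borsuk–Ulam theorem, is a partial rounding that preserves $K$ arbitrary linear equations, leaves $O(K)$ entries fractional, and has constant error on both laminar families. If zero entries must stay zero, the discrepancy remains unbounded for every $p>1$ when all regions are rigid submatrices. Finally, for any fixed number $k\ge3$ of laminar families, all but one of depth at most $h$, we determine the worst-case order for all $p$ and $h$.

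**Key words.** discrepancy, laminar family, matrix rounding, two-way rounding, Borsuk–Ulam theorem

## 1. Introduction.

When a real matrix is replaced by an integer matrix, we usually want the sums over certain regions to change very little. Network flows achieve this for two hierarchies of regions, but not in general for more. In this paper we measure what is lost by the smallest step beyond two hierarchies: adding a family of pairwise disjoint regions.

### 1.1. Roundings and normalized discrepancy.

Let $G$ be a grid with at most $n$ cells, and let $\mathcal F$ be a family of *regions*, that is, nonempty subsets of $G$. A *rounding* of $A\in[0,1]^G$ is a matrix $B$ with $b_v\in\{\lfloor a_v\rfloor,\lceil a_v\rceil\}$ for every cell $v$. Write $A(R)=\sum_{v\in R}a_v$, and define

$$\operatorname{disc}_p(\mathcal F)=\sup_A\min_B\Big[\frac1{|\mathcal F|}\sum_{R\in\mathcal F}|A(R)-B(R)|^p\Big]^{1/p},$$

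with the maximum error in place of the mean when $p=\infty$. This is the $L_p$-discrepancy of Asano, Katoh, Obokata, and Tokuyama [1], divided by $|\mathcal F|^{1/p}$. It is nondecreasing in $p$. The optimization problem in [1] lets $B$ be any binary matrix. This distinction matters only in section 5, since our other lower bounds use matrices whose entries are all $1/2$.

A family is *laminar* if any two members are disjoint or nested. Its *depth* is the largest number of members sharing a cell. A union of $k$ laminar families is *$k$-laminar*. We call the members of a partition of $G$ *tiles*.

Logarithms are binary, $n\ge16$, and

$$L=\frac{\log n}{\log\log n},\qquad p'=\frac p{p-1},$$

with $p'=1$ when $p=\infty$.

### 1.2. Motivation and our question.

In [1], 2-laminar families are proposed as a quality criterion for digital halftoning. They are unimodular, so their normalized discrepancy is at most 1. Three partitions already fail to be unimodular, and the experiments in [1] use only two of the three partitions displayed there. This suggests the following question.

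*How large can the $L_p$-discrepancy become when a partition is added to a 2-laminar family?*

Fix $r\ge1$. Let $\Delta_p(n)$ be the maximum of $\operatorname{disc}_p(\mathcal F)$ over all unions $\mathcal F$ of two laminar families and $r$ partitions on at most $n$ cells. Implied constants may depend on $r$, but not on $p$ unless we say that $p$ is fixed.

### 1.3. Known results.

A depth-first traversal turns a laminar family into a family of intervals of a linear order. Thus the following theorem covers two laminar families.

THEOREM 1.1 (Knuth [9]). *For any two linear orders on $G$, every $A$ has a rounding with error less than 1 on all prefixes of both orders.*

For a fixed number of orders, Bohus [2] and Spencer, Srinivasan, and Tetali [16] give an $O(\log n)$ bound in $L_\infty$. Newman, Neiman, and Nikolov [14] show that this is tight for three orders. Franks [3] observes an $O(\sqrt{\log n})$ bound in $L_2$ and proves, by a martingale argument, that it is tight for six orders. To our knowledge, no better upper bounds were known when the third family is a partition.

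An example of Hoffman (see [13]) consists of the root-to-leaf paths and the sibling sets of a tree. It has discrepancy $\Omega(L)$. Each path is the difference of a preorder prefix and a postorder prefix, so the lower bound $\Delta_\infty(n)=\Omega(L)$ is essentially his.

### 1.4. Our results.

We determine the order of $\Delta_p(n)$ for every $p$. For $1<p\le L$, put

$$\Lambda_p=1+\frac{\log(2L/p)}{\log p'}.$$

Theorems 3.1 and 4.1 give

$$\Delta_1(n)=\Theta(1),\qquad \Delta_p(n)=\Theta\big(\sqrt{p\Lambda_p}\big)\ \ (1<p\le L),\qquad \Delta_p(n)=\Theta(L)\ \ (p\ge L).$$

The table compares this with the neighboring classes. An asterisk marks a previously known order.

| Family | $p=1$ | fixed $1<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| 2-laminar | $1^*$ | $1^*$ | $1^*$ |
| 2-laminar and a partition | $1$ | $\sqrt{\log\log n}$ | $\log n/\log\log n$ |
| 3-laminar | $\sqrt{\log n}$ | $\sqrt{\log n}$ | $(\log n)^*$ |

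The upper bounds for $p>1$ in the middle row rest on an extension of Theorem 1.1 to linear side constraints, proved in section 2. Section 5 shows that restricting the regions to rigid submatrices does not make the discrepancy bounded for any $p>1$, provided that zeros stay zero. We have no matching upper bound in that restricted setting.

Section 6 treats a fixed number $k\ge3$ of laminar families, all but one of depth at most $h$. The worst case is $\Theta(\sqrt{\log h\cdot\min\{p,\log h\}})$. This replaces $\log n$ by $\log h$ in the bounds of [2, 16]. Taking $h=n$ gives the last row of the table, and extends the lower bound of [3] to three families and to $p=1$.

## 2. Two-way rounding with side constraints.

An entry in $(0,1)$ is called *fractional*. Linear algebra alone preserves $K$ equations while leaving only $K$ entries fractional, but it gives no control on intervals. The next theorem does both, with an interval error independent of $K$ and $n$.

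THEOREM 2.1. *Let $V$ be a finite set with two linear orders, let $x\in[0,1]^V$, and let $w_1,\dots,w_K\in\mathbb R^V$. There is a finitely supported random vector $Y\in[0,1]^V$ with $\mathbb EY=x$ such that every outcome satisfies the following:*

1. *$\langle w_j,Y\rangle=\langle w_j,x\rangle$ for $j=1,\dots,K$;*
2. *$|Y(I)-x(I)|\le66$ for every interval $I$ of either order;*
3. *$Y$ has at most $8K+12$ fractional entries.*

Since $\mathbb EY=x$, the integral entries of $x$ are unchanged.

We use the necklace-splitting form of the Borsuk–Ulam theorem, due to Hobby and Rice [6]. Necklace splitting has been applied to matchings with side constraints in [4, 7], and our repeated halving follows [12, 17]. Applied directly, this method makes $O(K)$ cuts, and each cut may add a unit of error to an interval. The new step is to impose further equations, *at positions determined by the cuts themselves*, that force these errors to cancel.

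LEMMA 2.2. *Let $y\in[0,1]^V$ have $\mu$ fractional entries, and let $b\in\{0,1\}^V$. There is $e\in\mathbb R^V$, orthogonal to $w_1,\dots,w_K$, such that $|e(I)|\le33$ for every interval of either order, and such that both vectors*

$$z^\pm=\tfrac12(y+b)\pm e$$

*lie in $[0,1]^V$ and have at most $\frac58\mu+3K+\frac92$ fractional entries.*

*Proof.* Let $W$ be the set of fractional positions of $y$, and let $U=\{v\notin W:y_v\ne b_v\}$. If both sets are empty, take $e=0$.

For $i=1,2$, match the first and second elements of $U$ in the $i$th order, then the third and fourth, and so on. Call this matching $M_i$. The union of $M_1$ and $M_2$ consists of paths and even cycles. Hence we can choose $\delta_v\in\{\pm\frac12\}$ for $v\in U$ so that matched elements have opposite signs. For $v\in W$, put $\delta_v=(y_v-b_v)/2$.

List $U\cup W$ as $v_1,\dots,v_q$, following each path or cycle in turn and ending with $W$.

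*A sphere of candidates.* Let $\ell=\lceil\mu/12\rceil+2K+2$. Given $u\in\mathbb R^{\ell+1}$ with $\|u\|_1=1$, cut $[0,q]$ into consecutive pieces of lengths $q|u_0|,\dots,q|u_\ell|$. Consider the step function equal to $\operatorname{sgn}u_j$ on the $j$th piece, and let $g(v_a)$ be its integral over $[a-1,a]$.

The vector $g$ is a continuous odd function of $u$. Its entries lie in $[-1,1]$, and all but at most $\ell$ of them are $\pm1$. The step function has total variation at most $2\ell$, so

$$\sum_{a<q}|g(v_{a+1})-g(v_a)|\le2\ell. \tag{2.1}$$

Put $e_v=g(v)\delta_v$ on $U\cup W$, and $e_v=0$ elsewhere.

*Measuring the interval errors.* Fix one order $i$. Its *atoms* are the pairs of $M_i$ and the single elements of $W$, sorted by their last elements. Let $\alpha_1,\alpha_2,\dots$ be the sums of $e$ over the atoms.

A pair $\{v,v'\}$ has sum of absolute value $|g(v)-g(v')|/2$. Each pair either is consecutive in our list or closes a cycle. By (2.1), the pairs of each kind contribute at most $\ell$ to $\sum_j|\alpha_j|$. Therefore

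$$\sum_j|\alpha_j|\le H:=2\ell+\mu/2.$$

For $t\ge0$, define

$$\Gamma_i(t)=\sum_j\operatorname{sgn}(\alpha_j)\,\min\Big\{|\alpha_j|,\ \Big(t-\sum_{a<j}|\alpha_a|\Big)_+\Big\}.$$

For fixed $t$, this is continuous and odd in $u$, since each summand is $\alpha_j$ truncated at a continuous, even threshold. For fixed $u$, it is 1-Lipschitz in $t$ and vanishes at 0. Moreover, each partial sum $\alpha_1+\dots+\alpha_j$ is the value of $\Gamma_i$ at $|\alpha_1|+\dots+|\alpha_j|\in[0,H]$.

*The equations.* We require

$$\langle w_j,e\rangle=0\ \ (1\le j\le K),\qquad \sum_{v\in W}g(v)=0,\qquad \Gamma_i(16a)=0\ \ (i=1,2;\ a=1,\dots,\lfloor H/16\rfloor).$$

The number of equations is at most

$$K+1+H/8=K+1+\ell/4+\mu/16\le\ell.$$

All left-hand sides are continuous odd functions on an $\ell$-dimensional sphere. By the Borsuk–Ulam theorem they have a common zero, which we now fix.

Then $|\Gamma_i|\le16$ on $[0,H]$. Apart from elements where $e$ vanishes, a prefix of order $i$ consists of an initial run of atoms and at most one further element of $U$. Its $e$-sum is therefore at most $16.5$ in absolute value. This gives the bound 33 for intervals.

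*Counting fractional entries.* Outside $U\cup W$, we have $z^\pm=b$. On $U$, the entry $z_v^\pm=\frac12\pm g(v)\delta_v$ lies in $[0,1]$ and is integral if $|g(v)|=1$. On $W$, the entry $z_v^\pm$ lies between $b_v$ and $y_v$, and equals $b_v$ if $\pm g(v)=-1$.

Since $g$ sums to zero on $W$, the numbers of elements of $W$ with $g=1$ and with $g=-1$ differ by at most $\ell$. Each number is thus at most $(\mu+\ell)/2$. Hence each of $z^+$ and $z^-$ has at most

$$\ell+\frac{\mu+\ell}2\le\frac58\mu+3K+\frac92$$

fractional entries. □

*Proof of Theorem 2.1.* First suppose that all entries of $x$ are multiples of $2^{-J}$, and use induction on $J$. For $J=0$, take $Y=x$.

For $J>0$, write $x=(x'+b)/2$, where $b$ is binary and the entries of $x'\in[0,1]^V$ are multiples of $2^{-(J-1)}$. Draw $Y'$ for $x'$ by induction. Apply Lemma 2.2 to $Y'$ and $b$, and let $Y$ be $z^+$ or $z^-$ with equal probability.

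The mean and the equations are preserved. The interval error is at most $66/2+33=66$. The number of fractional entries is at most

$$\tfrac58(8K+12)+3K+\tfrac92=8K+12.$$

For general $x$, take a sequence of dyadic vectors tending to $x$. By Carathéodory's theorem, each corresponding distribution can be supported on $|V|+1$ points. Pass to a subsequence along which these points and their probabilities converge. Conditions 1–3 are closed, so they hold in the limit. □

COROLLARY 2.3. *The union of a 2-laminar family and $K\ge1$ arbitrary regions has $L_\infty$-discrepancy $O(\sqrt K)$.*

*Proof.* Apply Theorem 2.1, preserving the sums over the $K$ regions. On the $O(K)$ remaining fractional cells, the whole family has $O(K)$ distinct traces. A system of $O(K)$ sets on $O(K)$ points admits a rounding of any vector with error $O(\sqrt K)$ [12, 15]. □

## 3. Upper bounds for the $L_p$-discrepancy.

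We use two standard estimates. By Azuma's inequality, a martingale starting at 0 with $q$ increments bounded by $c$ has $L_p$ norm $O(c\sqrt{pq})$. For independent uniform signs $\varepsilon_t$ and $1\le p\le\infty$,

$$\|\varepsilon_1+\dots+\varepsilon_d\|_p=\Theta\big(\sqrt{d\min\{p,d\}}\big); \tag{3.1}$$

see [5]. We also note that $\Lambda_p=\Omega(p)$, since $\ln p'\le1/(p-1)$.

THEOREM 3.1. *We have $\Delta_1(n)=O(1)$, $\Delta_\infty(n)=O(L)$, and $\Delta_p(n)=O(\sqrt{p\Lambda_p})$ for $1<p\le L$.*

*Proof.* Choose two linear orders in which the members of the respective laminar families are intervals. Let $f=|\mathcal F|$, so that $f=O(n)$.

Consider the polytope of vectors in $[0,1]^G$ that agree with $A$ on its integral entries and have the same sum on every region. A vertex has at most $f$ fractional entries, and a rounding of that vertex is a rounding of $A$. We may therefore assume that $A$ has at most $f$ fractional entries.

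For $p=1$, apply Theorem 1.1. Each laminar region has error less than 2, and the errors on the tiles total at most $rf$. Thus $\Delta_1(n)\le r+2$.

For $p>1$, we proceed in rounds. Let $m_t$ be the number of fractional entries at the start of round $t$, and stop if $m_t=0$. Given a threshold $\theta_t$, call a tile *active* if it contains more than $\theta_t$ fractional entries. Apply Theorem 2.1, preserving the sums over the $K_t$ active tiles. If $K_t\ge1$, then

$$m_{t+1}\le20K_t\le20r\,m_t/\theta_t. \tag{3.2}$$

If $K_t=0$, round the remaining at most 12 entries arbitrarily and stop.

A tile has zero error until the first round in which it is inactive. Its final error is at most the number of fractional entries that it contains at the start of that round.

For $p=\infty$, take $\theta_t=40rL$. By (3.2), there are $O(1+\log n/\log(2L))=O(L)$ rounds. Every laminar region and every tile has error $O(L)$.

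For $1<p\le L$, take

$$\theta_t=40rp\,(f/m_t)^{1/(2p-2)}.$$

The tiles that first become inactive in round $t$ contain at most $rm_t$ fractional entries, counted with multiplicity, and at most $\theta_t$ each. The $p$th powers of their errors therefore total at most

$$rm_t\theta_t^{p-1}=r(40rp)^{p-1}\sqrt{fm_t}.$$

By (3.2), $m_t$ at least halves in each round. Summing over $t$, we find that the tiles contribute at most $(40rp)^pf$.

It remains to count the rounds. Put $u_t=\log(f/m_t)\ge0$ and $\gamma=1+1/(2p-2)$. Inequality (3.2) gives $u_{t+1}\ge\gamma u_t+\log(2p)$. Since $\gamma/(\gamma-1)=2p-1$, we obtain

$$\log f\ge u_{t+2}\ge p\log(2p)\,(\gamma^t-1)$$

whenever round $t+2$ takes place. Now $\gamma^2\ge p'$. Also

$$\log\log n=O(\log(2L))=O\big(\log(2p)\log(2L/p)\big),$$

so $\log f/(p\log(2p))=O((L/p)^2)$. The number of rounds is thus always $O(\Lambda_p)$.

Before the last 12 entries are rounded, the error on a laminar region is a martingale with increments bounded by 66. Its final $L_p$ norm is therefore $O(\sqrt{p\Lambda_p})$. Since $p=O(\sqrt{p\Lambda_p})$, there is a constant $C$ with

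$$\mathbb E\sum_{R\in\mathcal F}|A(R)-B(R)|^p\le f\big(C\sqrt{p\Lambda_p}\big)^p.$$

Some outcome attains this bound. □

## 4. Lower bounds for the $L_p$-discrepancy.

THEOREM 4.1. *We have $\Delta_1(n)=\Omega(1)$, $\Delta_p(n)=\Omega(\sqrt{p\Lambda_p})$ for $1<p\le L$, and $\Delta_p(n)=\Omega(L)$ for $p\ge L$. One partition suffices.*

We use Hoffman's tree, with one change. There are few sibling sets near the root, so they carry little weight in an $L_p$ average. To compensate, we let the branching grow rapidly toward the root.

### 4.1. A random path in a signed tree.

For finitely supported random variables, write $X\succeq X'$ if $\mathbb E\varphi(X)\ge\mathbb E\varphi(X')$ for every convex $\varphi$. We use the following standard fact.

LEMMA 4.2. *Let $X_1,\dots,X_q$ be an adapted sequence, and let $W_1,\dots,W_q$ be independent. If the conditional law of $X_i$ given the past always satisfies $X_i\succeq W_i$, then $\sum_iX_i\succeq\sum_iW_i$.*

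*Proof.* Take the $W_i$ independent of the given process, and replace $X_q,X_{q-1},\dots$ in turn. No replacement increases the expectation of $\varphi$, because $z\mapsto\mathbb E\varphi(z+\sum_{j>i}W_j)$ is convex. □

Fix $1<p\le\infty$ and $d\ge2$. Choose powers of two $T=\lambda_0>\lambda_1>\dots>\lambda_d=1$ such that

$$\lambda_{t-1}\ge(d\lambda_t)^{p'}. \tag{4.1}$$

The *nodes of level $t$* are the intervals $[a\lambda_t,(a+1)\lambda_t)$ of $\{0,\dots,T-1\}$. They form a tree under inclusion. This tree has fewer than $2T$ nodes, and fewer than $T$ internal nodes.

For finite $p$, we may take $\lambda_t=2^{a_{d-t}}$, where $a_0=0$ and $a_i=\lceil p'(a_{i-1}+\log d)\rceil$. Then $a_i\le p'(a_{i-1}+\log(2d))$, and so

$$\log T\le p\log(2d)\,\big((p')^d-1\big). \tag{4.2}$$

Give each nonroot node $I$ a sign $\chi(I)=\pm1$. For an internal node $J$, let $\sigma(J)$ be the sum of the signs of its children. Put

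$$Z=\Big[\frac1T\sum_J|\sigma(J)|^p\Big]^{1/p},$$

with $Z=\max_J|\sigma(J)|$ when $p=\infty$.

Choose $\tau\in\{0,\dots,T-1\}$ uniformly, and let $I_t$ be the node of level $t$ containing $\tau$. Using independent uniform signs $\varepsilon_t$, define

$$\beta_t=\frac{\lambda_t}{\lambda_{t-1}}\sigma(I_{t-1})=\mathbb E[\chi(I_t)\mid I_{t-1}],\qquad \eta_t=\chi(I_t)-\beta_t+\varepsilon_t\beta_t.$$

LEMMA 4.3. (a) *Conditional on $I_{t-1},\varepsilon_1,\dots,\varepsilon_{t-1}$, we have $\eta_t\succeq\varepsilon/2$, where $\varepsilon$ is a uniform sign. In particular, $\eta_t$ has conditional mean zero.*

(b) *We have $\sum_t\|\beta_t\|_p\le Z$.*

*Proof.* If $X$ has mean zero and $|X|\ge1/2$, then $X\succeq\varepsilon/2$. Indeed, outside $(-1/2,1/2)$ a convex function lies above the line through its values at $\pm1/2$.

Conditionally, $\eta_t$ is the sum of the independent mean-zero variables $\chi(I_t)-\beta_t$ and $\varepsilon_t\beta_t$. One of them always has absolute value at least $1/2$: the first if $|\beta_t|\le1/2$, and the second otherwise. Jensen's inequality now gives (a).

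Each node of level $t-1$ is visited with probability $\lambda_{t-1}/T$. Therefore $\|\beta_t\|_p\le\lambda_t\lambda_{t-1}^{-1/p'}Z\le Z/d$ by (4.1). This gives (b). □

### 4.2. Proof of Theorem 4.1.

A single cell of value $1/2$ gives $\Delta_p(n)\ge1/2$. The case $p\ge L$ follows from $p=L$ by monotonicity. Let $1<p\le L$, and put

$$d=\Big\lfloor\frac{\log(2L/p)}{4\log p'}\Big\rfloor.$$

If $d\le1$, then $\Lambda_p$ and $p$ are bounded, and the single cell suffices. Assume that $d\ge2$, so that $d=\Theta(\Lambda_p)$.

We first check the size of the tree. We have

$$(p')^d-1\le(2L/p)^{1/4}-1\le L/(2p).$$

Since $\ln p'\ge1/p$, we also have $d\le\frac p4\ln(2L/p)\le L/2$, and hence $\log(2d)\le\log\log n$. By (4.2), $T\le\sqrt n$.

Let the grid be a single row whose cells are the nonroot nodes, all with value $1/2$. Take as regions the sibling sets and the nonempty sets among

$$X_\tau=\{I:\min I\le\tau\},\qquad X'_\tau=\{I:\max I<\tau\}\qquad(0\le\tau<T).$$

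These are a partition and two chains, with at most $3T$ regions in all. Within each chain, different values of $\tau$ give different sets.

Let $B$ be a rounding with normalized $L_p$ error $D$, and put $\chi=2B-1$. Then $\chi(R)=2(B(R)-A(R))$. Consequently, each of $\|\chi(X_\tau)\|_p$, $\|\chi(X'_\tau)\|_p$, and $Z$ is at most $6D$.

The set $X_\tau\setminus X'_\tau$ is exactly the path $\{I_1,\dots,I_d\}$. Thus

$$\sum_t\eta_t=\chi(X_\tau)-\chi(X'_\tau)+\sum_t(\varepsilon_t-1)\beta_t.$$

By Lemma 4.3(b), the right side has $L_p$ norm at most $24D$. By Lemmas 4.2 and 4.3(a), the left side has norm at least $\frac12\|\varepsilon_1+\dots+\varepsilon_d\|_p$. Since $d=\Theta(\Lambda_p)=\Omega(p)$, estimate (3.1) gives $D=\Omega(\sqrt{p\Lambda_p})$. □

## 5. Families of rigid submatrices.

The regions used for images are usually *rigid submatrices*, that is, rectangles of consecutive rows and columns. On a square grid, let $\mathcal S$ consist of the regions formed by the first $i$ rows or the first $j$ columns, for all $i$ and $j$. This is a 2-laminar family. In this section it is essential that a rounding leaves zero entries unchanged.

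THEOREM 5.1. *Fix $1<p\le\infty$. There are arbitrarily large square grids, with $n$ cells, and partitions $\mathcal P$ into rigid submatrices such that*

$$\operatorname{disc}_p(\mathcal S\cup\mathcal P)=\begin{cases}\Omega(\sqrt{\log\log\log n}),&p<\infty,\\ \Omega(\sqrt{\log n/\log\log n}),&p=\infty.\end{cases}$$

*For $p=\infty$, the same bound holds with $\mathcal P$ replaced by the quadtree, the family of all aligned squares whose side is a power of two.*

If we simply place node $I$ at position $(\max I,\min I)$, then a rectangle containing a sibling set also contains its descendants. We avoid this by giving each level its own block of the matrix.

*Proof.* Let $N=2^s\ge2$ and $d=N(N-1)$, and take the tree of section 4.1. Divide an $NT\times NT$ grid into blocks of size $T\times T$. All indices start at 0.

The *rank* of an off-diagonal block $(i,j)$ is the least $\rho$ with $\lfloor i/2^\rho\rfloor=\lfloor j/2^\rho\rfloor$. List the off-diagonal blocks as $(i_t,j_t)$, $1\le t\le d$, in order of nonincreasing rank. Assign to level $t$ the rank of its block.

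For each node $I$ of level $t\ge1$, put $1/2$ in row $i_tT+\max I$ and column $j_tT+\min I$. All other entries are zero.

Cut block $(i_t,j_t)$ into vertical strips, one with columns $j_tT+J$ for each node $J$ of level $t-1$. The nonzero entries of this strip are exactly the children of $J$. These strips and the $N$ diagonal blocks form $\mathcal P$. We have $|\mathcal S\cup\mathcal P|\le3NT$.

Let $B$ be a rounding with normalized $L_p$ error $D$. Put $\chi=2(B-A)$, which gives each nonroot node a sign. Choose $c\in\{0,\dots,N-1\}$ uniformly and independently of $\tau$ and the $\varepsilon_t$. Let

$$u=\chi(\text{columns}\le cT+\tau)-\chi(\text{rows}<cT+\tau).$$

Counting regions as before gives $\|u\|_p\le12D$ and $N^{-1/p}Z\le6D$.

Let $\pi_t$ be the sum of the signs of the level-$t$ nodes preceding $I_t$. It is determined by $I_t$. The blocks lying wholly before column block $c$ or row block $c$ contribute to $u$ a term $\kappa(c)$ that depends only on $c$. Hence

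$$u=\kappa(c)+\sum_t\mathbf 1[j_t=c]\,\chi(I_t)+\sum_t\big(\mathbf 1[j_t=c]-\mathbf 1[i_t=c]\big)\pi_t. \tag{5.1}$$

Define $\tilde u$ by replacing $\chi(I_t)$ with $\eta_t$ in the first sum. By Lemma 4.3(b), $\|\tilde u-u\|_p\le2N^{-1/p}Z$. Thus $\|\tilde u\|_p\le24D$.

Let $Q_\rho$ be the dyadic interval of length $2^\rho$ containing $c$. For $\rho=s,s-1,\dots,1$, perform two steps. First reveal $(I_t,\varepsilon_t)$ for all levels of rank $\rho$. Then reveal $Q_{\rho-1}$. Consider the martingale of conditional expectations of $\tilde u$.

During the first step for $\rho$, the index $c$ is conditionally uniform on $Q_\rho$. The terms of $\tilde u$ behave as follows.

- The conditional expectations of $\kappa(c)$ and of all terms of rank greater than $\rho$ do not change.
- For a level of rank at most $\rho$, the indices $i_t,j_t$ are both inside or both outside $Q_\rho$. Its term in the last sum of (5.1) therefore has conditional mean zero before and after the step.
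- For a level of rank less than $\rho$, the variable $\eta_t$ has conditional mean zero before and after the step.

The increment in this step is consequently

$$2^{-\rho}\sum_{t\text{ of rank }\rho,\ j_t\in Q_\rho}\eta_t.$$

This sum has exactly $2^{2\rho-1}$ terms. By Lemmas 4.2 and 4.3(a), it conditionally dominates, in the order $\succeq$, a sum of that many independent signs multiplied by $2^{-\rho-1}$. The increment in the second step has mean zero, so it dominates 0.

Applying Lemma 4.2 again, we get

$$\tilde u-\mathbb E\tilde u\ \succeq\ S:=\sum_{\rho=1}^s2^{-\rho-1}\sum_{a=1}^{2^{2\rho-1}}\varepsilon_{\rho,a},$$

where the $\varepsilon_{\rho,a}$ are independent uniform signs. Since $S$ is symmetric,

$$24D\ge\|\mathbb E\tilde u+S\|_p\ge\|S\|_p.$$

For $p=\infty$, this follows by taking the limit of the finite norms.

For finite $p$, we have $\|S\|_2^2=s/8$, so Khintchine's inequality gives $D=\Omega(\sqrt s)$. Since $n=(NT)^2$, inequality (4.2) gives $\log\log n=O(N^2)$ for fixed $p$. Hence $s=\Omega(\log\log\log n)$.

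For $p=\infty$, we have $\|S\|_\infty\ge N/4$. Take $\lambda_{t-1}/\lambda_t=N^2$. Then $\log n=\Theta(N^2\log N)$, so $N=\Theta(\sqrt L)$.

Finally, the quadtree square with rows $i_tT+J$ and columns $j_tT+J$ has the same nonzero entries as the strip of $J$. This proves the last assertion. □

## 6. Laminar families of bounded depth.

We now allow the additional families to have more than one level. In this section, constants may depend on $k$.

THEOREM 6.1. *Let $k\ge3$ and $2\le h\le n$. Consider unions of $k$ laminar families on at most $n$ cells.*

(a) *If all but one of the families have depth at most $h$, then for every $1\le p\le\infty$ the worst-case value of $\operatorname{disc}_p$ is*

$$\Theta\big(\sqrt{\log h\cdot\min\{p,\log h\}}\big).$$

(b) *If all but two of the families have depth at most $h$, then*

$$\operatorname{disc}_\infty=O\Big(\frac{\log n}{\log(2\log n/\log h)}\Big).$$

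Part (b) shows that the tight order $\Theta(L)$ persists when the partitions are replaced by laminar families of depth at most $2^{(\log n)^{1-\epsilon}}$, for any fixed $0<\epsilon<1$. In particular, the quadtree family of Theorem 5.1 has discrepancy $O(L)$.

The following lemma combines tree contraction with the union-by-size rule.

LEMMA 6.2. *Let $\mathcal L$ be a laminar family of depth at most $h$, and let $\theta\ge1$. Suppose that a set of alive cells shrinks over time. We can maintain a set of leaders in $\mathcal L$, and for each $R\in\mathcal L$ a representative $\operatorname{rep}(R)$ that is a leader or is empty, such that:*

1. *when $m$ cells are alive, there are at most $4m/\theta$ leaders;*
2. *the symmetric difference $R\triangle\operatorname{rep}(R)$ contains at most $\theta$ alive cells;*
3. *$\operatorname{rep}(R)$ changes at most $1+\log h$ times.*

*Proof.* Start with the inclusion forest of $\mathcal L$. We delete leaves and contract edges to only children. Each current vertex is then a chain of regions whose children lie inside its smallest member. One member of each vertex is its leader, and represents all its members. A vertex *owns* the alive cells of its largest member that lie in none of its children. Different vertices own disjoint sets.

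Initially, and whenever the alive set shrinks, apply the following rules as long as possible.

- Delete a leaf that owns at most $\theta$ cells. Its members receive the empty representative.
- Merge a vertex with its only child if together they own at most $\theta$ cells. Keep the leader of the vertex with more members, breaking ties arbitrarily.

After a merge, the largest and smallest members of the new vertex differ in at most $\theta$ alive cells. After a deletion, each deleted member has at most $\theta$ alive cells. This proves property 2.

When no rule applies, there are at most $m/\theta$ leaves, and hence at most $m/\theta$ vertices with several children. A vertex with one child owns, together with that child, more than $\theta$ cells. Every vertex occurs in at most two such pairs, so there are at most $2m/\theta$ pairs. This proves property 1.

Whenever a merge changes $\operatorname{rep}(R)$, the chain containing $R$ at least doubles in size. A chain has at most $h$ members, which proves property 3. □

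*Proof of Theorem 6.1.* In both upper bounds, the alive cells are the fractional cells, and every step preserves the sums over the current leaders. During a period in which $\operatorname{rep}(R)$ is unchanged, the sum over $R$ changes by at most $\theta$, by property 2. There are at most $2+\log h$ such periods.

*Upper bound in* (a). Apply Lemma 6.2 with $\theta=8k$ to the $k-1$ families of bounded depth. With $m>0$ fractional cells, they have fewer than $m/2$ leaders in total.

In the remaining family, preserve every region sum that is currently an integer, as in iterated rounding over matroid polytopes [8]. These equations have rank at most $m/2$ on the fractional cells. To see this, remove from each such region its maximal proper subregions in the family that also have integral sums. The resulting disjoint sets define the same equations. Each has an integral sum, and so contains either no fractional cell or at least two.

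There is therefore a nonzero direction, supported on the fractional cells, that preserves all these sums and all leader sums. Move along it, forward or backward, until another entry or another sum in the remaining family becomes integral. Choose the two probabilities so that the mean displacement is zero. The process ends after $O(n)$ steps.

Every region of the remaining family has error less than 1. For any other region, sample the error at the ends of its periods. By optional stopping, this is a martingale with at most $2+\log h$ increments, each bounded by $\theta$. The final error is thus always $O(\log h)$, and has $L_p$ norm $O(\sqrt{p\log h})$. Averaging over the regions proves the bound.

*Upper bound in* (b). Put $\omega=\log n/\log h\ge1$ and $\theta=160k\sqrt\omega$. Repeatedly apply Theorem 2.1, preserving the sums over the leaders of the $k-2$ families of bounded depth. As long as there is a leader, the number of fractional entries falls from $m$ to at most

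$$20\cdot4km/\theta=m/(2\sqrt\omega).$$

When no leader remains, apply Theorem 2.1 once more and round the last 12 entries. There are $O(\log n/\log(2\omega))$ rounds, which bounds the error on the two unrestricted families. The other errors are at most

$$\theta(2+\log h)=O(\log n/\sqrt\omega)=O(\log n/\log(2\omega)).$$

*Lower bound in* (a). We express the Haar system, used for discrepancy lower bounds by Kunisky [10] and by Li and Nikolov [11], through three chains.

Let $d=\lfloor\log h\rfloor$ and $T=2^d$. The cells are the $T-1$ dyadic intervals of $\{0,\dots,T-1\}$ of length at least 2, each with value $1/2$. Let $\operatorname{mid}I$ be the first element of the right half of $I$. Take as regions the nonempty sets among

$$X_\tau=\{I:\min I\le\tau\},\qquad X'_\tau=\{I:\operatorname{mid}I\le\tau\},\qquad X''_\tau=\{I:\max I<\tau\}.$$

These form three chains, each of depth at most $T\le h$. In each chain, a set arises from at most two values of $\tau$.

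For $\chi=2B-1$, the coefficient of $\chi(I)$ in

$$\chi(X_\tau)-2\chi(X'_\tau)+\chi(X''_\tau)$$

is $1$ if $\tau$ lies in the left half of $I$, is $-1$ if it lies in the right half, and is $0$ otherwise. Reveal the binary digits of a uniform $\tau$ one at a time. Whatever $\chi$ is, the displayed expression is a sum of $d$ independent uniform signs.

If $B$ has normalized $L_p$ error $D$, each of the three set sums has $L_p$ norm at most $12D$. Hence $48D\ge\|\varepsilon_1+\dots+\varepsilon_d\|_p$, and (3.1) completes the proof. □

## 7. Concluding remarks.

We have determined, for every $p$, the order of the worst-case discrepancy of a 2-laminar family with a fixed number of added partitions. Two problems remain.

First, Theorem 2.1 relies on the Borsuk–Ulam theorem, and we do not know how to compute its partial rounding in polynomial time. This affects Theorem 3.1 for $p>1$, Corollary 2.3, and Theorem 6.1(b).

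Second, our bounds for rigid submatrices do not match. For $\mathcal S$ together with a partition into rectangles, or with the quadtree, the worst-case $L_\infty$-discrepancy lies between $\Omega(\sqrt L)$ and $O(L)$. It would be interesting to know whether the geometry of the regions really saves a square root.
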